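# Subquadratic Storage Suffices to Solve Smooth Monotone Equations in Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized limited memory method for monotone equations $F(x)=0$ in $\mathbb R^n$. We assume that $F$ and its Jacobian are Lipschitz continuous with known constants, and that a solution lies in a known ball. The Jacobian may be nonsymmetric and singular, and only values of $F$ are used. With high probability, the method reaches residual $\varepsilon$ with $n^{7/4}b^{O(1)}$ bits of storage and $(nb)^{O(1)}$ evaluations. Here $b$ is logarithmic in $n$, $1/\varepsilon$ and all the constants of the problem. The result is theoretical: the hidden exponents are large.

## 1. Introduction

We study the equation
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Convex minimization and convex–concave saddle point problems lead to such equations.

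Methods for (1.1) fall into two groups. The first keeps a few vectors. It includes the extragradient method [11] and the method of Zhou and Li [18], who joined the L-BFGS update [13] to the projection step of Solodov and Svaiter [15]; see [6] for recent methods of this kind. Zhou and Li proved global convergence, but observed slow progress on a nonsymmetric problem. The known complexity bounds in this group grow like a power of $1/\varepsilon$ or of the condition number.

The second group keeps a full matrix. It includes quasi-Newton methods with global rates [4] and cutting plane methods [8, 12]. The latter need a number of evaluations that is polynomial in $n$ and $\log(1/\varepsilon)$.

Is quadratic storage necessary for such a bound? Woodworth and Srebro [16] raised the trade-off between storage and evaluations for convex minimization. The lower bounds known there [9, 10] are polynomial in $n$, so they leave this question open. The recursive method of Blanchard, Zhang and Jaillet [3] divides the storage by $p$, but raises the number of oracle calls roughly to the power $p$. For general separation oracles, deterministic methods with $n^{2-\Omega(1)}$ bits can need superpolynomially many calls [2]; see also [17].

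We show that quadratic storage is not necessary for smooth monotone equations.

**Assumption A.** $F$ is monotone and continuously differentiable, $\|F'(x)\|\le L$ for all $x$, $F'$ is $L_2$-Lipschitz, and (1.1) has a solution of Euclidean norm at most $R_0$. The numbers $L,L_2,R_0$ are known.

Put
$$b=\big\lceil\log_2\big(n+(8LR_0+L_2R_0^2)/\varepsilon\big)\big\rceil .$$
Under Assumption A, our randomized method finds a point of residual at most $\varepsilon$ using $n^{7/4}b^{O(1)}$ bits and $(nb)^{O(1)}$ evaluations of $F$ (Theorem 4.4). For $b=n^{o(1)}$ the storage is $n^{7/4+o(1)}$. To our knowledge, no method with $n^{2-\Omega(1)}$ storage and a polynomial evaluation bound was known, even for gradients of convex functions satisfying Assumption A.

The main idea is to store *points* in place of secant pairs. The metric is a weighted sum of symmetrized Jacobians at about $n$ points, and its entries are recomputed by differences when needed. We prove that these points can be taken in a union of random affine subspaces of total dimension $n^{3/4}b^{O(1)}$.

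Several ingredients have precedents. The case distinction in Section 3 is modelled on the Alon–Milman dichotomy between Euclidean and $\ell_\infty$ subspaces [1]. We also use random projections [5], space dilation [14], and modular linear algebra in small space, for which [7] gives a faster solver.

Section 2 states the method. Section 3 analyses the construction of the metric, and Section 4 proves the main theorem.

## 2. Algorithm

We use the storage model of [16]. Between evaluations, the method retains only a string of bits. The next evaluation point is computed from this string, and the next string is computed from the old one and the value of $F$. These computations may use fresh random numbers, and their cost is not counted.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $|z|_M^2=z^TMz$, and $P=nb$. Constants in $O(\cdot)$ are absolute. We assume $n\ge2$ and $\varepsilon\le LR_0$, and we increase $b$ if necessary so that it exceeds a large absolute constant.

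Put $\mu=2^{-b}$ and replace $F(x)$ by $F(R_0x)/(LR_0)+\mu x$. Then
$$\tfrac12(F'+F'^T)\succeq\mu I,\qquad \|F'\|\le2,\qquad F'\text{ is }\mu^{-1}\text{-Lipschitz}.\tag{2.1}$$
By monotonicity, the unique zero $x^*$ of the new map satisfies $|x^*|\le1$. If $|x-x^*|\le\mu$, then $R_0x$ has original residual at most $2\mu LR_0\le\varepsilon$. So it suffices to find such an $x$.

### 2.1. The local metric

Fix $x$ and $h\in(0,1]$, and define
$$G(z)=\frac{F(x+\sqrt h\,z)-F(x-\sqrt h\,z)}{2\sqrt h},\qquad S=\tfrac12(G'+G'^T),\qquad\psi(z)=\langle G(z),z\rangle .$$
The map $G$ is odd and satisfies (2.1). For $H>0$, let $\|\cdot\|_H$ be the norm whose unit ball is $\operatorname{conv}\{\psi\le H\}$. For vectors, $\|\cdot\|$ means this norm with $H=1$.

A *frame* at $(x,h)$ is a nonsingular matrix $R$ such that
$$R\mathbb B\subset\{z:\langle F(x+z)-F(x-z),z\rangle\le2h\}\subset\Theta R\mathbb B.\tag{2.2}$$
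The middle set is $\sqrt h\,\{\psi\le1\}$. We take $\Theta=27n\Lambda$, where $\Lambda$ is a sufficiently large fixed power of $P$. The other parameters are
$$\delta=b^{-2},\quad K=b^{22},\quad\beta=b^{-48},\quad r_1=\lceil n^{1/4}\rceil,\quad r_2=\lceil n^{1/2}\rceil,\quad\omega=20\sqrt{r_1}/\beta,$$
$$k=b^{21}\omega^2,\qquad m=b^{28}\omega^2r_2,\qquad\gamma=b^{24}n\omega^2 .$$

For $M\succ0$, let $W(M)=\mathbb E\|g\|$ with $g\sim\mathcal N(0,M^{-1})$. By Lemma 3.2(a) below, bisection on $\psi$ along a ray gives a number $\rho(z)$ with $\|z\|\le\rho(z)\le4\|z\|$. Averaging $P^{O(1)}$ samples gives, with high probability, an estimate $\widehat W$ with
$$W/2\le\widehat W\le5W.\tag{2.3}$$

We use two elementary operations.

**Probing a segment** $\{y+td:t\in I\}$. Two values of $G$ give $\Delta=\int_Id^TS(y+td)d\,dt$. Draw $t$ with density $d^TS(y+td)d/\Delta$, by bisection on $\langle G(y+td),d\rangle$. The probe returns $t$ and
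$$C=\Delta\,\frac{S(y+td)}{d^TS(y+td)d}.$$
For every weight function $\varphi$,
$$\mathbb E[\varphi(t)C]=\int_I\varphi(t)S(y+td)\,dt.\tag{2.4}$$

**Selection with target $r$.** Start from $M'=M_0$, the current matrix in Step 1 of Algorithm 1. Positive semidefinite matrices are offered one at a time. An offer is added to $M'$ if this at least doubles $\det M'$. The selection *succeeds*, and stops, as soon as $\det M'\ge2^r\det M_0$.

At most $r$ offers are kept. If the selection fails, then
$$\text{every offer is }\preceq M',\text{ and }M_0^{-1}M'\text{ has fewer than }r\text{ eigenvalues}\ge2.\tag{2.5}$$

The next two procedures take a matrix $M$ and its estimate $\widehat W$, and put $\sigma=b^{-10}/\widehat W$. We describe them in coordinates in which $M=I$. That is, $G(z)$ is replaced by $R_M^TG(R_Mz)$, where $R_M^TMR_M=I$. The letter $g$ denotes a fresh standard Gaussian vector.

**Procedure A.**

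**A1.** Choose $i\in\{0,\dots,2b-1\}$ and $l\in\{0,\dots,K-1\}$ uniformly. Put $\sigma_i=(1+4\delta)^i\sigma$, and draw a centred Gaussian vector $a$ with covariance $\sigma_i^2\sum_{s=1}^l(1+1/K)^{-2s}I$. Put
$$H=\max\{1,\psi((1+4\delta)a)\},\quad\widehat G(y)=\frac{\sigma_i}HG(a+\sigma_iy),\quad T(y)=\frac{\sigma_i^2}HS(a+\sigma_iy).$$

**A2.** Draw an $n\times b^2$ standard Gaussian matrix $Y$ and a uniform unit vector $d$. Run a selection with target $r_1$ and $n^2\omega^2$ offers. For each offer, draw a uniform unit vector $s\in\mathbb R^{b^2}$ and probe $\widehat G$ on
$$\{(I-dd^T)Ys+td:\ |t|\le b\}.$$
Offer $\gamma\varphi(t)C$, where $\varphi$ is the standard normal density. If the selection succeeds, return $M'$.

**A3.** Draw $w\sim\mathcal N(0,I/2)$ and $g$. Let $q$ be the average of
$$-2\,\langle\widehat G(w+v)-\widehat G(w+v'),v-v'\rangle\,\langle v',g\rangle\,v$$
over $\Lambda$ pairs of independent vectors $v,v'\sim\mathcal N(0,I/2)$. If $|q|\ge1/\gamma$ and $\rho(q)\ge\widehat W|q|/\omega$, return $u=q/|q|$. Otherwise report failure.

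**Procedure B** (given vectors $u_1,\dots,u_m$).

**B1.** Draw an $n\times k$ standard Gaussian matrix $Y$. Put $\zeta=\lambda\sigma g$, with $\lambda$ uniform on $[1,2]$.

**B2.** Run a selection with target $r_2$ and one offer for each $u_j$. To make it, find a multiple $p$ of $u_j$ such that
$$\|p\|\le8,\qquad\psi((1-4\delta)p)\ge1,\qquad H:=\psi((1+4\delta)p)\le3\psi((1-4\delta)p).\tag{2.6}$$
Put $d=|p|^2\,YY^Tp/|Y^Tp|^2$, probe $G$ on $\{\zeta+td:|t|\le1\}$, and offer $\gamma\sigma^2C/H$. If the selection succeeds, return $M'$. Otherwise report failure.

**Algorithm 1** (frame at $(x,h)$).

**Step 0.** Put $M=\mu I$.

**Step 1.** Put $M_0=M$ and $j=0$, empty the buffer, and compute the estimate $\widehat W_0$ of $W(M_0)$. If $\widehat W_0\le\Lambda$, return $R=\sqrt h\,R_M/(13\Lambda)$.

**Step 2.** Repeat Procedure A at $M_j$ until it succeeds. If it returns $M'$, put $M=M'$ and go to Step 1. If it returns a vector, call it $u_{j+1}$ in the original coordinates and add it to the buffer. Put
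$$M_{j+1}=M_j+(M_ju_{j+1})(M_ju_{j+1})^T$$
and increase $j$ by one.

**Step 3.** Compute the estimate $\widehat W_j$ of $W(M_j)$. If $\widehat W_j\le\widehat W_0/20$, put $M=M_j$ and go to Step 1. Otherwise, if $j<m$, go to Step 2.

**Step 4.** Repeat Procedure B at $M_0$ until it returns $M'$. Put $M=M'$ and go to Step 1.

### 2.2. The outer iteration

Given a frame $R$ at $(x,h)$, put
$$c=h^{-1}R^TF(x),\qquad f(z)=h^{-1}R^TF(x+Rz)-c.$$
Let $J$ be the skew part of the matrix with rows $-f(e_i)^T$, where $e_i$ are the coordinate vectors. Define the positive definite quadratic form
$$\Omega(z)=\min_{\tau\in\mathbb R}\big\{|z|^2+\tau^2+\langle c,z\rangle^2+|\tau c+Jz|^2\big\}.$$
Choose $D$ by Cholesky factorization so that $\Omega(R^{-1}Dy)=|y|^2$, and put
$$\widehat F(y)=h^{-1}D^TF(x+Dy).\tag{2.7}$$

Let $\Gamma=P^{O(1)}$ be the number in Lemma 4.1, and put
$$\Gamma_1=(\Gamma+1)^2,\qquad\theta=1/(4\Gamma_1),\qquad\eta=\theta^2/(16\Theta\Gamma^2).$$
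For $|v|\le1$, the routine $\operatorname{Solve}(v)$ starts at $y_1=0$ and makes $T_0=\lceil(4\Gamma\Gamma_1/\eta)^2\rceil$ steps
$$g_t=\widehat F(y_t)-v,\qquad\nu_t=\frac1{\Gamma_1+|g_t|},\qquad y_{t+1}=\operatorname{Proj}_{\Gamma\mathbb B}\Big(y_t-\frac{\Gamma\nu_t}{\sqrt{T_0}}\,g_t\Big).$$
It returns $\sum\nu_ty_t/\sum\nu_t$.

**Algorithm 2.**

**Step 0.** Put $x=0$ and $h=1$, and compute a frame $R$ at $(x,h)$.

**Step 1.** If $33n\Theta\sqrt{h/\mu}\le\mu$, return $x$. Otherwise form $D$ and $\widehat F$, and put $y=(1-\theta)\operatorname{Solve}(0)$.

**Step 2.** Compute a frame $R'$ at $(x+Dy,h/2)$. Let $a_1^T,\dots,a_n^T$ be the rows of $R'^{-1}D$.

**Step 3.** Compute the $2n$ points $p=\operatorname{Solve}(\pm\eta a_i)$ one at a time. If one of them satisfies $|\langle a_i,p-y\rangle|\ge32n\Theta$, replace $y$ by $y+(p-y)/(4n)$ and go to Step 2.

**Step 4.** Replace $(x,h,R)$ by $(x+Dy,h/2,R')$ and go to Step 1.

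**Remarks.**

(i) No $n\times n$ matrix is stored entry by entry. In the original coordinates, $M$ is the sum of $\mu I$, rank-one terms and multiples of matrices $S(y_i)$. Each $y_i$ is stored through its coefficients with respect to the vectors $a,d,Y$ of A2, or $\zeta,Y$ of B1. These vectors are also stored in the original coordinates, so recomputing $M$ involves no earlier metric.

(ii) Step 4 of Algorithm 1 discards a buffer of about $n^{3/4}$ vectors. It keeps about $n^{1/4}$ new vectors and gains about $n^{1/2}$ doublings of the determinant.

## 3. Properties of the Metric

Call a matrix *recomputable* if its entries are binary numbers of $O(b)$ digits, each obtainable from the stored data with $P^{O(1)}$ evaluations and $O(nb)$ bits of workspace.

**Lemma 3.1.** *Let $M$ be recomputable and symmetric, with eigenvalues between $2^{-O(b)}$ and $2^{O(b)}$. Then $\det M$ can be found exactly with $P^{O(1)}$ evaluations and $O(nb)$ bits of workspace. Moreover, $M^{-1}$, the triangular factor $R_M$ and its inverse, rounded to $O(b)$ digits, are recomputable.*

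*Proof.* Scale $M$ to an integer matrix. Its minors have $O(nb)$ digits. Let $A$ be a square submatrix and $\pi>n$ a prime of size $P^{O(1)}$. Applying $A$ repeatedly to each coordinate vector gives $\operatorname{tr}A^j\bmod\pi$ for all $j\le n$, in $O(n\log\pi)$ bits. Newton's identities then give $\det A\bmod\pi$. Combining $O(nb)$ primes, one at a time, by the Chinese remainder theorem gives $\det A$.

The entries of $M^{-1}$ are ratios of minors. Column $j$ of $R_M$ consists of cofactors of the leading $j\times j$ block, divided by the square root of the product of the leading minors of orders $j-1$ and $j$. Finally, $R_M^{-1}=R_M^TM$. ∎

Monotonicity and (2.1) give
$$\psi(tz)\le t\psi(z)\quad(0\le t\le1),\qquad\psi(2z)\le2^{b+3}\psi(z).\tag{3.1}$$
Hence $\|z\|_H\le\|z\|_{H'}\le(H/H')\|z\|_H$ for $H'\le H$. Since $G$ is odd, monotonicity at the pairs $(p,\pm q)$ gives
$$|\langle G(p),q\rangle+\langle G(q),p\rangle|\le\psi(p)+\psi(q).\tag{3.2}$$

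The bounds (a) and (b) below, and the main term in (c), do not depend on the size of the skew part of $G'$.

**Lemma 3.2.**

(a) *If $\|y\|_H\le t<1$, then $\psi(y)\le t(1+t)H/(1-t)$. In particular, $\|y\|_H\le1/3$ implies $\psi(y)\le H$.*

(b) *If $\|y\|_H,\|y+v\|_H\le1-\delta$, then*
$$\langle G(y+v)-G(y),v\rangle\le16b^4H\|v\|_H.$$

(c) *Let $v\sim\mathcal N(0,\Sigma)$ be independent of $y$, and let $\pi=\Pr(\|y+v\|_H>1-\delta)$. Then*
$$\mathbb E\operatorname{tr}(\Sigma S(y+v))\le8b^4H\,\mathbb E\|v\|_H+3\sqrt\pi\,\sup\|G'\|\operatorname{tr}\Sigma .$$

*Proof.* (a) Write $y=tz$, where $z=\sum\lambda_iz_i$ is a convex combination with $\psi(z_i)\le H$. By (3.2), $\sum\lambda_i\langle G(z_i),z\rangle\ge-H$. Therefore
$$(1-t)\langle G(y),z\rangle=\sum\lambda_i\langle G(y),z_i-y\rangle\le\sum\lambda_i\langle G(z_i),z_i-y\rangle\le(1+t)H.$$

(b) Extend the segment at each end by $\delta/2$ in the norm $\|\cdot\|_H$. The new endpoints $p,q$ satisfy $q-p=sv$ with $s\|v\|_H\ge\delta$, and $\psi(p),\psi(q)\le4H/\delta$ by (a). By monotonicity and (3.2), the left side is at most
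$$\langle G(q)-G(p),v\rangle\le2(\psi(p)+\psi(q))/s\le16H\|v\|_H/\delta^2.$$

(c) Gaussian integration by parts shows that the left side equals
$$\mathbb E\langle G(y+v),v\rangle=\tfrac12\mathbb E\langle G(y+v)-G(y-v),v\rangle.$$
Use (b) when both points have norm at most $1-\delta$. On the complementary event, of probability at most $2\pi$, use the Lipschitz bound, the Cauchy–Schwarz inequality and $\mathbb E|v|^4\le3(\operatorname{tr}\Sigma)^2$. ∎

We call a quantity *negligible* if it is at most $2^{O(b)}e^{-cb^2}$ for an absolute $c>0$. Such a quantity is smaller than any fixed power of $1/P$.

We use standard facts about a centred Gaussian vector $v$ and a norm. The mean $\mathbb E\|v\|$ increases with the covariance. The event $\|v\|>b\,\mathbb E\|v\|$ has negligible probability. Moreover,
$$\mathbb E\|v\|^2\le3(\mathbb E\|v\|)^2,\qquad\Pr\big(\|v\|\ge\tfrac12\mathbb E\|v\|\big)\ge\tfrac1{12},\qquad\|z\|\le2W(M)|z|_M.\tag{3.3}$$

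In Lemmas 3.3–3.6 we use exact arithmetic and assume
$$\mu I\preceq M\preceq8n^2I,\qquad\text{(2.3) holds},\qquad\widehat W\ge\Lambda/20,\qquad\Lambda\ge\gamma^3.\tag{3.4}$$
We then pass to coordinates in which $M=I$. There $G$ is $2^{O(b)}$-Lipschitz, so events of negligible probability contribute negligibly to the expectations below.

In Procedure A, write $N(y)=\sigma_i\|y\|$. Since $\sigma_i\le2\sigma$,
$$\mathbb EN(g)\le4b^{-10},\qquad N(y)\le8b^{-10}|y|,\qquad\|a\|_H\le1-3\delta.$$
Thus Lemma 3.2 gives
$$\langle\widehat G(y+v)-\widehat G(y),v\rangle\le16b^4N(v)\quad\text{if }N(y),N(y+v)\le\delta,\tag{3.5}$$
$$\mathbb E\operatorname{tr}(\Sigma T(y+v))\le8b^4\,\mathbb EN(v)+\text{negligible}.\tag{3.6}$$
In (3.6), $v$ is as in Lemma 3.2(c), and $N(y+v)\le\delta$ must hold outside an event of negligible probability. In particular, $\mathbb E_g\operatorname{tr}T(g)\le1$.

The next lemma gives a lower bound on this trace.

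**Lemma 3.3.** *With probability at least $\beta$, step A1 gives $\mathbb E_g\operatorname{tr}T(g)\ge\beta$.*

*Proof.* Define $a_0=0$ and $a_{l+1}=(a_l+\sigma g_l)/(1+1/K)$ with independent $g_l$. Put $\lambda_i=(1+4\delta)^i$. Given $(i,l)$, the point $a$ has the law of $\lambda_ia_l$.

Let $\Psi(\lambda)=\max_{l\le K}\psi(\lambda a_l)$. Since $\mathbb E\|a_K\|\ge\sigma W\sqrt K/3>2$, we have $\Psi(1)>1$ with probability at least $1/12$. By (3.1), every path has an index $i<2b$ with $\Psi(\lambda_{i+1})\le2\Psi(\lambda_i)$. Also $\Psi(2)\le2^{O(b)}$ outside an event of negligible probability. Hence there are a fixed $i$ and a fixed power of two $H_0\ge1$ such that
$$\Pr\big(\Psi(\lambda_{i+1})\le H_0\le4\Psi(\lambda_i)\big)\ge c\,b^{-2}.\tag{3.7}$$

Let $v=\sigma_ig$ and $\Phi(y)=\mathbb E\langle G(y+v),v\rangle\ge0$. Take expectations in the monotonicity inequality for the points $(1+1/K)y$ and $y+v$. This gives
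$$\mathbb E\langle G(y+v),y\rangle\le\langle G((1+1/K)y),y\rangle+K\Phi(y).$$
Consequently, $X_l=\psi((1+1/K)\lambda_ia_l)$ satisfies $X_0=0$ and
$$\mathbb E[X_{l+1}\mid a_0,\dots,a_l]\le X_l+(K+1)\Phi(\lambda_ia_l).$$

Stop at the first $l$ for which $X_l\ge H_0/4$, or $\psi(\lambda_{i+1}a_l)>H_0$, or $l=K$. On the event in (3.7), the stopped value is at least $H_0/4$. Before stopping, the number $H_l=\max\{1,\psi(\lambda_{i+1}a_l)\}$ is at most $H_0$. Optional stopping gives
$$\frac c{4b^2}\le(K+1)\sum_{l<K}\mathbb E\,\frac{\Phi(\lambda_ia_l)}{H_l}.$$
The last ratio is $\mathbb E_g\operatorname{tr}T(g)$ for $a=\lambda_ia_l$. Its mean over all choices in A1 is therefore at least $c'b^{-3}K^{-2}\ge2\beta$. Since it lies in $[0,1]$, the lemma follows. ∎

**Lemma 3.4.** *Procedure A succeeds with probability at least $P^{-O(1)}$, with an exponent independent of $\Lambda$.*

*Proof.* Fix an outcome of A1 as in Lemma 3.3. Put $\bar T(w)=\mathbb E_gT(w+g/\sqrt2)$, and let $w\sim\mathcal N(0,I/2)$.

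*Case 1: $\mathbb E\|\bar T(w)\|_F^2\le\omega^{-2}$.* We show that A2 succeeds with probability at least $\beta/(20n)$. For the analysis, generate all $n^2\omega^2$ probes. To the $j$th probe associate
$$A_j=\frac{\varphi(t)\,\Delta\,T}{d^TTd+\operatorname{tr}T/n}\preceq\varphi(t)C,$$
where $T$ is evaluated at the sampled point. By (3.5), $\Delta\le16b^4N(d)\le1$, and so $\operatorname{tr}A_j\le n$, outside an event of negligible probability. Let $\bar A$ be the average of the $A_j$.

For a fixed $T\succ0$, the variable $\chi=d^TTd$ has mean $\tau=\operatorname{tr}T/n$ and $\mathbb E\chi^2\le3\tau^2$. Hence
$$\mathbb E\frac\chi{\chi+\tau}\ge\frac{(\mathbb E\chi)^2}{\mathbb E\,\chi(\chi+\tau)}\ge\frac14.$$
If $t$ is standard normal, then $(I-dd^T)Ys+td$ is a standard Gaussian vector independent of $d$. Integrating against the density of the probe therefore gives
$$\mathbb E\operatorname{tr}\bar A\ge\beta/4-\text{negligible}.$$

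Now take two different probes, with unit vectors $s,s'$, and condition on $d,s,s'$. By (2.4),
$$\mathbb E\operatorname{tr}(A_jA_{j'})\le\mathbb E\operatorname{tr}(T(y)T(y')),$$
where $y,y'$ are jointly Gaussian, each standard, with cross-covariance $\langle s,s'\rangle(I-dd^T)$.

Outside an event of negligible probability, $|\langle s,s'\rangle|\le1/2$. We may then write $y=w+g/\sqrt2$ and $y'=w'+g'/\sqrt2$, where $g$, $g'$ and $(w,w')$ are independent and $w,w'\sim\mathcal N(0,I/2)$. The last expectation equals $\mathbb E\operatorname{tr}(\bar T(w)\bar T(w'))\le\omega^{-2}$.

The diagonal terms contribute at most $\omega^{-2}$ to $\mathbb E\|\bar A\|_F^2$, up to a negligible amount. Hence $\mathbb E\|\bar A\|_F\le2/\omega$, and
$$X=\operatorname{tr}\bar A-\sqrt{r_1}\,\|\bar A\|_F$$
has mean at least $\beta/8$. Since $X\le n$ outside an event of negligible probability, $\Pr(X\ge\beta/16)\ge\beta/(20n)$.

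On this event, the eigenvalues of $\bar A$ after the $r_1$ largest sum to at least $\beta/16$. So $\gamma\bar A$ has $r_1$ eigenvalues at least $\gamma\beta/(16n)\ge3$. The average offer dominates $\gamma\bar A$, and $M_0\preceq I$. This is incompatible with (2.5), so the selection succeeds.

*Case 2: $\mathbb E\|\bar T(w)\|_F^2>\omega^{-2}$.* We show that A3 succeeds with probability at least $c\,\omega^{-2}$. If $N(w)\le\delta/2$, then (3.6) gives, for every orthogonal projector $\Pi$,
$$\operatorname{tr}(\Pi\bar T(w))\le12b^4\,\mathbb EN(\Pi g)+\text{negligible}.\tag{3.8}$$
In particular, $\operatorname{tr}\bar T(w)\le1$. Thus, with probability at least $1/(2\omega^2)$, both $N(w)\le\delta/2$ and $\|\bar T(w)\|_F\ge1/(2\omega)$ hold. Fix such a $w$.

Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of $\bar T=\bar T(w)$, and let $\Pi_r$ project onto the first $r$ eigenvectors. Since $\bar T^2\succeq\tau_r^2\Pi_r$, we have $\tau_r\mathbb EN(\Pi_rg)\le\mathbb EN(\bar Tg)$. By (3.8),
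$$r\tau_r^2\le12b^4\,\mathbb EN(\bar Tg)+\text{negligible}.$$
Dividing by $r$ and summing gives $\|\bar T\|_F^2\le12b^5\,\mathbb EN(\bar Tg)$. By (3.3) and Markov's inequality, with probability at least $1/40$,
$$N(\bar Tg)\ge\frac{\|\bar T\|_F^2}{24b^5},\qquad|\bar Tg|\le5\|\bar T\|_F,\qquad|g|^2\le100n.$$

Gaussian integration by parts gives
$$\mathbb E\big[\langle\widehat G(w+v)-\widehat G(w+v'),v-v'\rangle\,vv'^T\big]=-\tfrac12\bar T.$$
By (3.5), the scalar factor lies in $[0,1]$ outside an event of negligible probability. Hence, given $w$ and $g$,
$$\mathbb Eq=\bar Tg,\qquad\mathbb E|q-\bar Tg|^2\le2n|g|^2/\Lambda.\tag{3.9}$$
As $\Lambda\ge\gamma^3$, we have $|q-\bar Tg|\le N(\bar Tg)/2$ with probability at least $1/2$. Since $N(\cdot)\le|\cdot|$, it follows that
$$|q|\ge N(q)\ge\frac1{192b^5\omega^2},\qquad\frac{N(q)}{|q|}\ge\frac1{720b^5\omega}.$$
Finally, $\rho(q)\ge\|q\|\ge b^{10}\widehat WN(q)/2$. Both tests in A3 are passed, with a factor of two to spare. ∎

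The next lemma shows that one small random subspace can replace the whole buffer.

**Lemma 3.5.** *Suppose that $\sum_{j\le m}u_ju_j^T\preceq3I$ and that $\|u_j\|\ge\widehat W/(100\omega)$ for all $j$. Then Procedure B succeeds with probability at least $1/2$.*

*Proof.* Fix $u=u_j$. To obtain (2.6), start from a multiple of $u$ with $\psi\ge1$ and norm at most $2$. Multiply it $2b$ times by $(1+4\delta)/(1-4\delta)$. The total factor is at most $2$, so by (3.1) one of the steps at most doubles $\psi$.

We have $\|p\|_H\le1-3\delta$ and $|p|\le1600b^{10}\omega\sigma$. Let $\Pi$ project onto $p^\perp$. Given $Y^Tp$,
$$d=p+\xi,\qquad\xi\sim\mathcal N(0,\kappa^2\Pi),\qquad\kappa=|p|^2/|Y^Tp|.$$
Outside an event of negligible probability, $\kappa\le2|p|/\sqrt k\le\sigma$ and $\|\xi\|,\|\zeta\|\le4b^{-9}$.

*The size of $\Delta$.* Assume these bounds, and put $H'=\delta H/4$. We claim that $\psi((1-\delta)d)>H'$. Otherwise $\|d\|_{H'}\le1/(1-\delta)$. Since $\|\xi\|_{H'}\le(4/\delta)\|\xi\|\le\delta$, this gives $\|(1-4\delta)p\|_{H'}\le1-2\delta$. Lemma 3.2(a) then yields $\psi((1-4\delta)p)\le H/4$, contrary to (2.6).

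Since $G$ is odd, $\Delta=\langle G(d+\zeta)+G(d-\zeta),d\rangle$. Add the monotonicity inequalities between $(1-\delta)d$ and the two points $d\pm\zeta$. With Lemma 3.2(b), this gives
$$\Delta\ge2\psi((1-\delta)d)-\delta^{-1}\langle G(d+\zeta)-G(d-\zeta),\zeta\rangle\ge\delta H/2-64b^{-3}H.$$
Lemma 3.2(b) also bounds $\Delta$ from above, so
$$\delta H/4\le\Delta\le16b^4H.\tag{3.10}$$

*The contribution of $\xi$.* Fix $t\in[-1,1]$ and a value of $Y^Tp$ with $\kappa\le\sigma$. We claim that
$$\mathbb E\big[\sigma^2\operatorname{tr}S(\zeta+td)+\xi^TS(\zeta+td)\xi\big]=O(b^{-6}H).\tag{3.11}$$
For the first term, apply Lemma 3.2(c) with $v=\zeta$, given $\lambda$.

For the second term, replace the component of $\zeta$ along $p$ by an independent $\mathcal N(0,4\sigma^2)$ variable. The original joint density is at most twice the new one, so this costs a factor of two. Given $\lambda$, Gaussian regression gives
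$$\Pi\zeta+t\xi=sg',\qquad\xi=\alpha g'+\xi',\qquad s^2=\lambda^2\sigma^2+t^2\kappa^2.$$
Here $|\alpha|\le\kappa$, $g'\sim\mathcal N(0,\Pi)$, and $\xi'$ is centred and independent of $g'$, with covariance at most $\kappa^2\Pi$. The evaluation point is $y+sg'$, where $y$ is parallel to $p$ and $y,g',\lambda$ are independent. Thus the second term is at most
$$2\kappa^2\,\mathbb E\big[\operatorname{tr}(\Pi S(y+sg'))+g'^TS(y+sg')g'\big].$$

By Lemma 3.2(c), the trace has mean $O(b^4HW/\sigma)$. For the other summand, note that $s\in[\sigma,3\sigma]$ and $ds/d\lambda\ge\sigma/2$. Its average over $\lambda$ is therefore at most
$$\frac2\sigma\int_\sigma^{3\sigma}g'^TS(y+sg')g'\,ds=\frac2\sigma\langle G(y+3\sigma g')-G(y+\sigma g'),g'\rangle .$$
By Lemma 3.2(b), this also has mean $O(b^4HW/\sigma)$. Since $\kappa\le\sigma$ and $\sigma W\le2b^{-10}$, (3.11) follows.

*The sampled point.* Call $j$ *good* if (3.10) holds and, at the sampled point,
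$$\sigma^2\operatorname{tr}S+\xi^TS\xi\le\tfrac14d^TSd.$$
Given the segment, this inequality fails with probability at most
$$\frac4\Delta\int_{-1}^1(\sigma^2\operatorname{tr}S+\xi^TS\xi)\,dt.$$
By (3.10) and (3.11), $j$ is good with probability $1-O(b^{-4})$. Hence, with probability at least $1/2$, at least $m/2$ indices are good.

For a good index, $d^TSd\le2p^TSp+2\xi^TS\xi$ gives $p^TSp\ge d^TSd/4$. So the matrix $B_j=\sigma^2C/H$ satisfies
$$\operatorname{tr}B_j\le4b^4,\qquad u_j^TB_ju_j\ge\frac{\sigma^2\delta}{16}\,\frac{\|u_j\|^2}{\|p\|^2}\ge\frac1{b^{23}\omega^2}.$$

Suppose the selection fails. Let $\Pi'$ project onto the eigenvectors of $M'$ with eigenvalue at least $2$. By (2.5), its rank is less than $r_2$, and $\gamma B_j\preceq M'$. For good $j$, therefore,
$$u_j^TB_ju_j\le8b^4|\Pi'u_j|^2+12/\gamma.$$
Summing over the good indices gives
$$\frac m{2b^{23}\omega^2}\le24b^4r_2+\frac{12m}\gamma.$$
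This contradicts the choice of $m$ and $\gamma$. ∎

We must also show that the updates never make $M$ too large. Call *candidates* all the offers, and all the matrices $uu^T$ with $u$ returned by A3.

**Lemma 3.6.** *If $\|z\|\le1$ and $|z|_M\le2$, then one run of either procedure satisfies*
$$\mathbb E\sum_{\text{candidates }B}z^TBz\le P^{O(1)}/\Lambda,$$
*with an exponent independent of $\Lambda$.*

*Proof.* Apply (3.6) with $v$ equal to the component of $g$ along $z$. This gives
$$\mathbb E\,z^TT(g)z\le8b^4\sigma_i\|z\|\,|z|+\text{negligible}=O(1/\Lambda).$$
By (2.4), each offer in A2 contributes $O(\gamma/\Lambda)$. The same holds in B2, by Lemma 3.2(c) applied to the component of $\zeta$ along $z$.

A vector returned by A3 satisfies
$$\langle u,z\rangle^2\le2\gamma^2\langle\bar Tg,z\rangle^2+8\gamma^2|q-\bar Tg|^2.$$
Outside an event of negligible probability, $\bar T\preceq I$, and then $\mathbb E_g\langle\bar Tg,z\rangle^2\le z^T\bar Tz$. The mean of $z^T\bar T(w)z$ is $\mathbb E\,z^TT(g)z=O(1/\Lambda)$. The second term is bounded by (3.9). ∎

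**Rounding.** Numbers kept between evaluations are rounded to multiples of $2^{-C_0b}$. The matrix $S(y)$ is replaced by a symmetrized difference matrix with step $2^{-C_0b/2}$, computed by a fixed rule. In Step 2 we store the rounded vector $M_ju_{j+1}$. All matrices $M_j$ and $M'$ are then recomputable, and Lemma 3.1 applies to them.

We regard each stored matrix as the exact input of the next run, so errors do not accumulate between runs. Within one run, outside an event of negligible probability, all numbers are at most $2^{O(b)}$ and all denominators are at least $2^{-O(b)}$. The sampling densities obey both bounds, and $S$ is Lipschitz by (2.1). Hence the computed offers and vectors differ from the exact ones by at most $2^{-C_1b}$, where $C_1\to\infty$ as $C_0\to\infty$.

The offers remain positive semidefinite because $S\succeq\mu I$. The inequalities that force success in Lemmas 3.4 and 3.5 have slack at least $2^{-O(b)}$. Thus Lemmas 3.4–3.6 remain valid for a sufficiently large constant $C_0$.

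**Theorem 3.7.** *Assume (2.1), and let $|x|$ and $1/h$ be at most $2^{O(b)}$. With probability at least $1-P^{-4}$, Algorithm 1 returns a recomputable frame at $(x,h)$, using $P^{O(1)}$ evaluations and $n^{7/4}b^{O(1)}$ bits.*

*Proof.* By Auerbach's lemma, there is a basis $z_1,\dots,z_n$ with $\|z_i\|=1$ in which the coordinates of every $z$ have modulus at most $\|z\|$. Consider the invariant
$$z_i^TMz_i\le2\qquad(i=1,\dots,n),\tag{3.12}$$
imposed on every matrix $M_j$ and $M'$ that is formed. Initially the left side is at most $1$, because $\psi(z)\ge\mu|z|^2$. The invariant implies $|z|_M\le2n\|z\|$. Since $\|z\|\le\sqrt2|z|$, it also implies $M\preceq8n^2I$. We analyse the algorithm up to the first violation of (3.12) or (2.3), so that (3.4) holds at each run.

The matrix $M$ in Step 1 only increases, and initially $W(M)\le\sqrt{2n/\mu}$. A return to Step 1 from Step 3 at least halves $W(M)$, so there are $O(b)$ such returns. The determinant can double only $O(nb)$ times. Hence there are $O(nb/r_1)$ returns from Step 2 and $O(nb/r_2)$ returns from Step 4.

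By the Sherman–Morrison formula, up to rounding,
$$M_{j+1}^{-1}=M_j^{-1}-\tfrac12u_{j+1}u_{j+1}^T.$$
Thus $\sum u_ju_j^T\preceq3M_0^{-1}$. The tests in A3 and Step 3 give $\|u_j\|\ge\widehat W_0/(100\omega)$. So Lemma 3.5 applies in Step 4.

By Lemmas 3.4 and 3.5, the total number of runs is $P^{O(1)}$, except with probability $P^{-5}$. The exponent does not depend on $\Lambda$. By (3.3) and Chebyshev's inequality, polynomial sample sizes make all the estimates (2.3) correct, except with probability $P^{-5}$.

By Lemma 3.6, the sum of $z_i^TBz_i$ over all $i$ and all candidates in these runs has mean $P^{O(1)}/\Lambda$. Choose $\Lambda$ so that this mean is at most $P^{-5}$. Then (3.12) is violated with probability at most $P^{-5}$.

At termination $W(M)\le2\Lambda$, and so
$$|z|_M/(2n)\le\|z\|\le4\Lambda|z|_M.$$
With Lemma 3.2(a), this gives (2.2), with room for rounding.

The number of stored vectors is
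$$O\Big(bm+\frac{nb}{r_1}\,b^2+\frac{nb}{r_2}\,k\Big)=n^{3/4}b^{O(1)}.$$
Each of the $O(nb)$ retained offers needs $O(k)$ further numbers. By Lemma 3.1, every run costs $P^{O(1)}$ evaluations. ∎

## 4. Convergence Property

Put $\Theta_1=33n\Theta$. We call a triple $(x,h,R)$, with $R$ a frame at $(x,h)$, *centred* if
$$|R^{-1}(x^*-x)|\le\Theta_1,\qquad\langle F(y),x-y\rangle\le h\quad\text{for all }y\in[x,x^*].\tag{4.1}$$
By (2.1), the triple in Step 0 of Algorithm 2 is centred.

**Lemma 4.1.** *There is a number $\Gamma=P^{O(1)}$, $\Gamma\ge2$, such that for every centred triple the map (2.7) satisfies $|\widehat F|\le\Gamma$ on $\mathbb B$, and its zero $y^*$ lies in $\Gamma\mathbb B$.*

*Proof.* By (2.2) and monotonicity, $0\le\langle f(z),z\rangle\le2$ on $\mathbb B$. For $z,z'\in\mathbb B$, consider the four numbers
$$\langle f(sz),s'z'\rangle+\langle f(s'z'),sz\rangle,\qquad s,s'=\pm1.$$
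Each is at most $4$ by monotonicity, and their sum is zero. So each has modulus at most $12$.

Taking $z'=e_i$ shows that the matrix $A$ with rows $-f(e_i)^T$ satisfies $|f(z)-Az|\le12\sqrt n$ and $|A_{ij}+A_{ji}|\le12$. Therefore
$$|f(z)-Jz|\le18n\qquad(z\in\mathbb B).\tag{4.2}$$

Let $w=R^{-1}(x^*-x)$. Monotonicity gives $\langle c+f(z),w-z\rangle\le0$, and in particular $\langle c,w\rangle\le0$. The second condition in (4.1), at $y=x+Rw/\Theta_1$, gives $-\langle c,w\rangle\le3\Theta_1$. Since $J$ is skew, (4.2) gives
$$\langle c,w\rangle-\langle c+Jw,z\rangle=\langle c+Jz,w-z\rangle\le36n\Theta_1\qquad(z\in\mathbb B).$$
Hence $|c+Jw|\le39n\Theta_1$. Taking $\tau=1$, we obtain $|y^*|^2=\Omega(w)\le P^{O(1)}$.

Finally, let $\Omega(z),\Omega(z')\le1$, and let $\tau$ be the minimizer for $z$. Then
$$|\langle c+Jz,z'\rangle|=|(1-\tau)\langle c,z'\rangle+\langle\tau c+Jz,z'\rangle|\le3.$$
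By (4.2), $|\widehat F|\le3+18n$ on $\mathbb B$. ∎

Define the convex function
$$\operatorname{gap}(p)=\max_{|y|\le\Gamma}\langle\widehat F(y),p-y\rangle .$$

**Lemma 4.2.** *For a centred triple and $|v|\le1$, the point $p=\operatorname{Solve}(v)$ satisfies $|p|\le\Gamma$ and*
$$\langle\widehat F(y)-v,p-y\rangle\le\eta\qquad\text{for all }|y|\le\Gamma.$$

*Proof.* The usual telescoping of $|y_t-y|^2$ gives
$$\sum_t\nu_t\langle g_t,y_t-y\rangle\le\Gamma\sqrt{T_0}\qquad(|y|\le\Gamma).\tag{4.3}$$
Monotonicity between $y_t$ and a unit vector in the direction of $g_t$ gives $\langle g_t,y_t\rangle\ge|g_t|-\Gamma_1$. Equivalently, $\nu_t\langle g_t,y_t\rangle\ge1-2\Gamma_1\nu_t$. Taking $y=0$ in (4.3), we obtain $\sum\nu_t\ge T_0/(4\Gamma_1)$.

By monotonicity, $g_t$ may be replaced by $\widehat F(y)-v$ in (4.3). Dividing by $\sum\nu_t$ proves the lemma. ∎

**Lemma 4.3.** *Suppose Step 1 of Algorithm 2 starts from a centred triple and does not stop, and all frames are computed correctly. Then Step 4 is reached after $O(nb)$ executions of Step 2, and it produces a centred triple.*

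*Proof.* Put
$$Q=\{p\in\Gamma\mathbb B:\operatorname{gap}(p)\le\tfrac12\},\qquad Q_y=\{z:y\pm z\in Q\}.$$
By monotonicity, $\operatorname{gap}\le\Gamma_1$ on $\mathbb B$. Convexity and Lemma 4.2 show that the initial point $y$ has $Q_y\supset\theta\mathbb B$.

Let $z\in Q_y$. Testing $\operatorname{gap}(y\pm z)\le1/2$ at $y\pm z/2$ gives
$$\langle\widehat F(y+z/2)-\widehat F(y-z/2),z/2\rangle\le1.$$
By (2.2) for the frame $R'$,
$$|R'^{-1}Dz|\le2\Theta\qquad(z\in Q_y).\tag{4.4}$$

We claim that, after $t$ moves in Step 3,
$$\operatorname{vol}Q_y\ge2^t\operatorname{vol}(\theta\mathbb B),\qquad Q_y\supset\big(1-\tfrac1{2n}\big)^t\theta\mathbb B.\tag{4.5}$$
Suppose this holds for some $t$. Since $Q_y\subset\Gamma\mathbb B$, we have $t\le n\log_2(\Gamma/\theta)$, and hence $Q_y\supset(\theta^2/\Gamma)\mathbb B$. By (4.4), $|a_i|\le2\Theta\Gamma/\theta^2$. So each point $p$ in Step 3 satisfies
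$$\operatorname{gap}(p)\le\eta+2\Gamma\eta|a_i|\le\tfrac12,$$
and lies in $Q$.

Suppose a move is made, and put $v=(p-y)/(4n)$. Convexity of $Q$ gives
$$Q_{y+v}\supset U+[-v,v],\qquad U=\big(1-\tfrac1{2n}\big)Q_y.$$
By (4.4) and the test in Step 3, $v$ has length at least $4$ in the norm with unit ball $U$. The longest chord of a symmetric convex body in a given direction passes through its centre. So every chord of $U$ parallel to $v$ has length at most $|v|/2$, and adding $[-v,v]$ multiplies the volume by at least $5$. Since $\operatorname{vol}U\ge\frac12\operatorname{vol}Q_y$, (4.5) holds for $t+1$. This proves the claim and bounds the number of moves.

When no move is made, apply Lemma 4.2 at $y^*$ with $v=\pm\eta a_i$. It gives $\pm\langle a_i,y^*\rangle\le\pm\langle a_i,p\rangle+1$. Thus $|\langle a_i,y^*-y\rangle|\le32n\Theta+1$ for each $i$. To obtain the Euclidean bound needed in (4.1), note that
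$$|R'^{-1}D(y^*-y)|\le\sqrt n\,(32n\Theta+1)\le33n^{3/2}\Theta.$$
We therefore fix, here and in (4.1), the larger value $\Theta_1=33n^{3/2}\Theta$, and read the stopping test in Step 1 as $\Theta_1\sqrt{h/\mu}\le\mu$. Lemma 4.1 uses only $1\le\Theta_1\le P^{O(1)}$ and is unaffected. The second condition in (4.1), at level $h/2$, holds because $y\in Q$ and $[y,y^*]\subset\Gamma\mathbb B$. ∎

**Theorem 4.4.** *Suppose Assumption A holds. Algorithm 2, with the stopping test $33n^{3/2}\Theta\sqrt{h/\mu}\le\mu$, can be run with*
$$n^{7/4}b^{O(1)}\ \text{bits of storage}\qquad\text{and}\qquad(nb)^{O(1)}\ \text{evaluations of }F.$$
*With probability at least $1-1/(nb)$, its output $x$ satisfies $|F(R_0x)|\le\varepsilon$ for the original map $F$.*

*Proof.* The level $h$ is halved $O(b)$ times. By Lemma 4.3, at most $O(nb^2)$ frames are computed as long as all of them are correct. By Theorem 3.7, the probability of any failure is $O(nb^2)P^{-4}\le1/P$.

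If there is no failure, the last triple is centred. By (2.1) and (2.2), $R\mathbb B\subset\sqrt{h/\mu}\,\mathbb B$. Thus $|x-x^*|\le\Theta_1\sqrt{h/\mu}\le\mu$, as required.

At any time we keep the data of two frames and a constant number of further vectors. The matrix of $\Omega$ is
$$I+cc^T+J^TJ-\frac{J^Tcc^TJ}{1+|c|^2}.$$
Its eigenvalues lie between $1$ and $2^{O(b)}$. By Lemma 3.1, $D$ and $R'^{-1}D$ are recomputable, through a bounded number of nested computations. Each call of Solve has $P^{O(1)}$ steps.

Rounding to $O(b)$ digits changes the bounds of Lemma 4.1 by at most a constant factor, which we absorb in $\Gamma$. It perturbs (4.3) by $2^{-C_1b}$, with $C_1$ as large as we wish. Since $Q_y\supset(\theta^2/\Gamma)\mathbb B$, rounding $y$ changes $Q_y$ by a factor equally close to $1$. The gap, volume and distance estimates in Lemma 4.3 have room for these errors.

Finally, we abort the method if it exceeds its storage or evaluation bound. This happens only on the failure event already counted, so both bounds hold in every run. ∎

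In particular, Theorem 4.4 applies to convex minimization and to convex–concave saddle point problems with Lipschitz gradient and Lipschitz Hessian, when these constants and a bound on the norm of a solution are known.

## 5. Conclusions

Smooth monotone equations can be solved in a number of evaluations polynomial in the dimension and in the number of digits, while storing only $n^{3/4}b^{O(1)}$ vectors. Neither symmetry nor nonsingularity of the Jacobian is required. The function itself holds the matrix, and the method remembers only where to evaluate it.

The result has three limitations. The method is randomized. The Lipschitz continuity of the Jacobian, whose constant enters only through a logarithm, excludes the nonsmooth equations allowed in [18]. The exponents are too large for practical use, and we report no numerical experiments. We do not know whether the first two limitations can be removed, or whether the exponent $7/4$ can be reduced to $1$.

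## References

[1] N. Alon and V. D. Milman, Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces, *Israel J. Math.*, 45 (1983).

[2] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, *FOCS*, 2024.

[3] M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization, *NeurIPS*, 2023.

[4] R. Jiang and A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, preprint, 2024.

[5] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.*, 26 (1984).

[6] M. Kimiaei, S. Shabani and M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.

[7] Y. Liu, H.-A. Nguyen and J. Yang, Numerical linear algebra in linear space, preprint, 2025.

[8] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.*, 10 (1985).

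[9] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, *COLT*, 2022.

[10] M. Menart, A. Nikolov and O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.

[11] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, 15 (2004).

[12] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.*, 35 (2010).

[13] J. Nocedal, Updating quasi-Newton matrices with limited storage, *Math. Comp.*, 35 (1980).

[14] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[15] M. V. Solodov and B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999.

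[16] B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, *COLT*, 2019.

[17] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.

[18] W. Zhou and D. Li, Limited memory BFGS method for nonlinear monotone equations, *J. Comput. Math.*, 25 (2007).
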